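\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\dfn}{\stackrel{\Delta}{=}}
\newcommand{\bE}{\boldsymbol{E}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calY}{\mathcal{Y}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{The Threshold Curve of Wide--Band Frequency Modulation\\
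with a Band--Limited Gaussian Message}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stationary Gaussian message, whose spectrum is positive and Lipschitz on a
finite band and zero elsewhere, modulates the frequency of a carrier in white
Gaussian noise. We determine the location, the width and the shape of the
threshold of the optimal non--causal demodulator, as the deviation $\beta$ tends to
infinity. Let $\lambda$ be the carrier--to--noise ratio in the message band. There
is an explicit critical value $\lambda_c$ with the following property. At
$\lambda=\lambda_c+\tau/\ln\lambda_c$, the mean square error tends to the variance
of the message if $\tau<0$. If $0\le\tau\le4\pi^2$, the output signal--to--noise
ratio, in decibels, is asymptotically a fraction $\tau/(4\pi^2)$ of its weak--noise
value. If $\tau>4\pi^2$, the weak--noise formula holds with a ratio tending to one.
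Consequently, as $\lambda\to\infty$ with the deviation optimized, the distortion
of plain FM is asymptotic to $e^2/3$ times Shannon's bound, and first--order
pre--emphasis brings this factor arbitrarily close to one.
\end{abstract}

\section{Introduction}

Frequency modulation (FM) trades bandwidth for fidelity. When the
carrier--to--noise ratio (CNR) is high, the mean square error (MSE) of the
demodulated message is inversely proportional to the square of the frequency
deviation. Below a certain CNR, the plot of the output signal--to--noise ratio
(SNR) bends sharply downward \cite[Chap.\ 8]{WJ65}. The position of this knee
depends on the receiver. Rice \cite{Rice63} analyzed it for the discriminator. How
far better receivers can move it was studied intensively in the sixties
\cite{Darlington64},\cite{Develet63},\cite{VT71},\cite{Viterbi66}, with Shannon's
rate--distortion bound \cite{Goblick65} as the benchmark. Those analyses concern
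particular receivers, or rest on linearization and other approximations.

Merhav \cite{Merhav10} described threshold effects as phase transitions. When the
delay of a pulse is estimated, with or without its amplitude, the anomalous
parameter values form a system close to the random energy model (REM). Estimation
breaks down when the growth rate of their number reaches the channel capacity. He
proposed to carry this picture over to the joint estimation of more parameters.

An FM receiver is the extreme case, with one parameter for every Nyquist interval.
Here a new feature appears. An anomaly may occupy only a part of the time axis,
and the walls between anomalous and correct parts carry an energy. A comparison
with capacity still suggests the leading term of the threshold CNR, which is
logarithmic in the deviation $\beta$. However, that term says nothing about the
shape of the curve. Nor does it determine the best distortion even up to a constant
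factor, because the distortion is exponential in the CNR.

In this paper, we find the threshold curve of the optimal non--causal demodulator
as $\beta\to\infty$, for a stationary Gaussian message with a positive Lipschitz
spectrum on a finite band. The output SNR, in decibels, starts to rise at an
explicit CNR $\lambda_c$. It rises \emph{linearly}, and meets the weak--noise line
at $\lambda_c+(4\pi^2+o(1))/\ln\lambda_c$. The constant $4\pi^2$ comes from the
wall energy and does not depend on the spectrum. As a consequence, we obtain the
exact asymptotic ratio between the distortion of FM and Shannon's bound.

For a single parameter and a freely designed modulator, the optimal MSE exponent
was found by Burnashev \cite{Burnashev85}. Here the modulator is prescribed, and
the message is a process. Jumps from useless to almost perfect estimation are
known in mean--field models \cite{NZ20}, and the tracking of a random walk has been
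related to directed polymers \cite{KL24}. The rounding mechanism that we find is
of the type identified by Imry and Ma \cite{IM75} for magnets in a random field.
Our proofs borrow the smoothing of hypotheses from PAC--Bayesian analysis
\cite{Catoni07}, and the change of channel from the sphere--packing bound
\cite{Haroutunian68}. The wall energy is bounded from both sides by means of the
strong Szeg\H{o} theorem.

Section \ref{bcgd} defines the model and recalls the classical formulas. Section
\ref{main} states the results and gives their physical interpretation. Section
\ref{aux} contains four lemmas. The upper bounds on the MSE are proved in Section
\ref{upper} and the lower bounds in Section \ref{lower}. Section \ref{conc}
concludes.

\section{Background}
\label{bcgd}

Let $W$ be the message bandwidth, $P$ the carrier power and $N_0/2$ the noise
spectral density. The CNR in the message band is $\lambda=P/(N_0W)$. We measure
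time in Nyquist intervals, so that the band is $[-\pi,\pi]$, and we write
$\av{f}=\frac1{2\pi}\int_{-\pi}^{\pi}f(\omega)\dd\omega$. The following
assumptions hold throughout.
\begin{itemize}
\item The message $a(t)$ is a zero--mean stationary Gaussian process. Its spectral
density $S$ is positive and Lipschitz on $[-\pi,\pi]$, and zero elsewhere.
\item The pre--emphasis filter is real. Its frequency response $H$ is analytic and
non--zero in a neighborhood of $[-\pi,\pi]$. Plain FM is the case $H\equiv1$.
\end{itemize}
The instantaneous frequency $\dot\theta$ is $\beta$ times the filtered message. Its
spectral density is $\beta^2g$, where $g\dfn S|H|^2$. The received complex envelope
is
\begin{equation}
\label{model}
\dd Y(t)=e^{i\theta(t)}\left[\sqrt\lambda\,\dd t+\dd B(t)\right],\qquad t\in\mathbb R,
\end{equation}
where $B=B_1+iB_2$, the $B_j$ are standard Brownian motions, $\theta(0)$ is uniform
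modulo $2\pi$, and $a,\theta(0),B_1,B_2$ are independent. (Rotating white noise
does not change its law.) We study
\[
D=D(\beta,\lambda)\dfn\bE\left(a(0)-\bE[a(0)|Y]\right)^2 .
\]
It is non--increasing in $\lambda$, since the receiver can add noise.

The Bayesian Cram\'er--Rao bound \cite{VT71}, applied along a band--limited
perturbation of $\theta$ and optimized over the perturbation, gives
\begin{equation}
\label{vt}
D\ge\av{\frac{S}{1+\beta^2\lambda g/\omega^2}}.
\end{equation}
As $\beta^2\lambda\to\infty$, the right--hand side is asymptotic to the
\emph{weak--noise MSE}
\[
D_{\rm w}\dfn\frac{\av{\omega^2/|H|^2}}{\beta^2\lambda}.
\]
The capacity of the channel is $\lambda/2$ nats per unit time. Hence every
modulation system of power $P$ has a distortion of at least
$D_{\rm S}\dfn\exp\{\av{\ln S}-\lambda\}$ \cite{Goblick65}. Define
\[
I\dfn\frac12\av{\ln\frac{\beta^2\lambda g}{\omega^2}},\qquad
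\Delta=\Delta(\beta,\lambda)\dfn\lambda-2I .
\]
Thus $I$ is the high--SNR information rate of the linearized channel, and $\Delta/2$
is its distance from capacity. By substitution,
\begin{equation}
\label{gamma}
D_{\rm w}=\Gamma e^{\Delta}D_{\rm S},\qquad
\Gamma\dfn\frac{\av{\omega^2/|H|^2}}{\exp\av{\ln(\omega^2/|H|^2)}}\ge1 .
\end{equation}
The \emph{critical CNR} $\lambda_c=\lambda_c(\beta)$ is the larger root of
$\Delta=0$, that is,
\[
\lambda_c-\ln\lambda_c=2\ln\beta+\av{\ln(g/\omega^2)} .
\]
For comparison, the phase error variance of the optimal linearized phase--locked
loop is about $2I/\lambda$. The customary design rule keeps it below $1/4$
\cite{TSL08},\cite{VT71}, whereas at $\lambda_c$ it is about $1$.

\section{The Threshold Curve}
\label{main}

\begin{theorem}
\label{thm}
Fix $S$ and $H$ as in Section \ref{bcgd}. Let $\beta\to\infty$, and let
$\lambda=\lambda(\beta)$ satisfy
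$(\lambda-\lambda_c)\ln\lambda_c\to\tau\in[-\infty,+\infty]$.
\begin{enumerate}
\item[(a)] If $\tau<0$, then $D\to\av{S}$, the variance of the message.
\item[(b)] If $0\le\tau\le4\pi^2$, then
$\displaystyle\frac1\lambda\ln\frac1D\to\frac{\tau}{4\pi^2}$.
\item[(c)] If $\tau>4\pi^2$, then $D/D_{\rm w}\to1$.
\end{enumerate}
\end{theorem}

For finite $\tau$, eq.\ (\ref{gamma}) gives $\ln(1/D_{\rm w})=\lambda+O(1)$. Part
(b) therefore says that $\ln D/\ln D_{\rm w}\to\tau/(4\pi^2)$.

\begin{corollary}
\label{cor}
Under the same assumptions on $S$ and $H$,
\[
\lim_{\lambda\to\infty}\ \inf_\beta\frac{D(\beta,\lambda)}{D_{\rm S}}=\Gamma .
\]
For plain FM, $\Gamma=e^2/3$. For $H(\omega)=\omega_0+i\omega$ with $\omega_0>0$,
we have $\Gamma\le e^{\omega_0}$.
\end{corollary}

\begin{proof}
For the upper bound, choose $\beta$ so that $\Delta=50/\ln\lambda$, and use part
(c) and (\ref{gamma}). Conversely, by (\ref{vt}) and part (a), any sequence along
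which $D/D_{\rm S}$ is bounded has $\beta\to\infty$ and $\liminf\Delta\ge0$. Then
(\ref{vt}) and (\ref{gamma}) give $\liminf D/D_{\rm S}\ge\Gamma$. Finally,
$\av{\omega^2}=\pi^2/3$, $\av{\ln\omega^2}=\ln(\pi^2/e^2)$ and
$\av{\ln(1+\omega_0^2/\omega^2)}\le\omega_0$.
\end{proof}

\subsubsection*{Discussion}

The following heuristic explains the constants. The proofs do not rely on it.

Consider the phase trajectories that leave the true one only on an interval of
length $\ell$. A band--limited function cannot change abruptly from size $1$ to size
$\beta\approx e^{\lambda/2}$. The Landau--Widom eigenvalue count \cite{LW80}
suggests that the number of distinguishable trajectories is $e^{I\ell-\Sigma}$,
where
\[
\Sigma\approx\frac{\lambda^2}{4\pi^2}\ln\frac\ell\lambda
\]
is the energy of the two walls. The corresponding signals are nearly orthogonal, so
they form a REM, as in \cite{Merhav10}. The log--posterior weight of the true
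trajectory exceeds their total one by $\Delta\ell/2+\Sigma$, plus a Gaussian term of
variance $\lambda\ell$. The in--phase noise thus acts as a random field. It reverses
the comparison with probability about
$\exp\{-(\Delta\ell/2+\Sigma)^2/(2\lambda\ell)\}$. The most probable length is
$\ell\approx2\Sigma/\Delta=\lambda^{2+o(1)}$, and its probability is
\[
e^{-\Delta\Sigma/\lambda}\approx e^{-\tau\lambda/(4\pi^2)}.
\]
The knee is the point where this equals $D_{\rm w}\approx e^{-\lambda}$.

\section{Auxiliary Results}
\label{aux}

From now on $\lambda$ is large and $\epsilon\in(0,0.005]$ is fixed. Set
\[
r=\lceil\lambda^{1-\epsilon}\rceil,\quad h=\lceil\lambda^{2\epsilon}\rceil,\quad
\Theta=e^{2h},\quad\eta=\lambda^{-2},\quad T=4r\lceil\lambda^5/r\rceil,\quad
N=4T\lceil\lambda^5\rceil .
\]
Positive constants $c,C$ may depend on the fixed parameters, but not on $\lambda$ or
$\beta$. In Lemmas \ref{geom} and \ref{net} they depend at most on $\epsilon$. A
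quantity is \emph{negligible} if it is at most $e^{-c\lambda^{3/2}}$ in absolute
value. A \emph{block} is an interval $J=[jr,(j+1)r)$, and $3J$ is its union with its
two neighbors. In this section, \emph{band--limited} means real with spectrum in
$[-4,4]$. Then $\sup|\psi^{(k)}|\le4^k\sup|\psi|$, by Bernstein's inequality.

Let $\calV$ be the space of real trigonometric polynomials of period $N$ with
frequencies in $[-\pi-2\eta,\pi+2\eta]$, with the norm of $L^2[0,N]$. Let $d$ be its
dimension, so that $1\le\varrho\dfn d/N\le1+\eta$. We denote by $z$ a uniformly
distributed point of the ball of radius $\sqrt d$ in $\calV$. Its covariance is
$d/(d+2)$ times the identity, and $\sup|z|\le\lambda^6$.

We use two kinds of cutoff. A \emph{smooth cutoff with ramps of width $w$} is the
indicator of an interval convolved with the bump $e^{-1/(1-t^2)}$, rescaled to width
$w$ and integral one. Its Fourier transform decays like $e^{-c\sqrt{w|\xi|}}$. Next,
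fix $\rho\ge0$ of integral one, with spectrum in $[-1,1]$ and
$\rho(t)\le Ce^{-c\sqrt{|t|}}$. For an interval $A$, put
$\chi_A=1_A*\eta\rho(\eta\,\cdot)$. Then $0\le\chi_A\le1$, the spectrum of $\chi_A$
lies in $[-\eta,\eta]$, and $\chi_A-1_A$ is negligible at distance at least $T/4$ from
the ends of $A$. The same construction applies on the circle of length $N$.

The first lemma relates the size of a frequency error to the correlation that it
leaves. Let $q_J(\psi)$ be the measure of $\{t\in J:|\psi(t)|\le\lambda^5\}$.

\begin{lemma}
\label{geom}
Let $\psi$ be band--limited with $\sup|\psi|\le\lambda^2e^{\lambda/2}$, let $J$ be a
block, and let $u=\ln\sup_J|\psi|$.
\begin{enumerate}
\item[(a)] $\ln\sup_{3J}|\psi|\le\max\{u,0\}+C\lambda/\ln\lambda$.
\item[(b)] If $\dot\phi=\psi$, then $|\int_J\cos\phi|\le q_J(\psi)+\lambda^{-3}$.
\item[(c)] If $u/\lambda$ is bounded below by a positive constant, then
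$q_J(\psi)=o(r)$. If $u\ge(\frac12-\frac\epsilon{30})\lambda$, then
$q_J(\psi)\le r\lambda^{-3}$.
\item[(d)] If $u\ge h/2$, then
$\sum_{J'\subset3J}[r-q_{J'}(\psi)]\ge cr\min\{1,u\ln\lambda/\lambda\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $k=\lceil\kappa\lambda/\ln\lambda\rceil$, with $\kappa$ fixed. A Taylor or
Lagrange polynomial of $\psi$ of degree $k$, with nodes in $J$, differs from $\psi$
on $3J$ by at most
\begin{equation}
\label{rem}
\lambda^2e^{\lambda/2}(8r)^{k+1}/(k+1)!\le e^{(1-\kappa\epsilon)\lambda/2}.
\end{equation}
Let $p$ be a Taylor polynomial with $\kappa=3/\epsilon$, so that the error is at most
$e^{-\lambda}$. Chebyshev's inequality $\sup_{3J}|p|\le6^k\sup_J|p|$ gives (a). The
set $\{|p|>\lambda^5-1\}\cap J$ consists of $O(k)$ intervals on which $p$ is monotone.
Integration by parts shows that each contributes $O(\lambda^{-5})$ to
$\int\cos(\int p)$, and (b) follows.

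Remez's inequality \cite{BE95} gives $\sup_J|p|\le(\lambda^5+1)(4r/q_J)^k$, which
proves the first claim of (c). Its interior version \cite{Erdelyi92} states that a
polynomial of degree $k$, bounded by $1$ on $[-1,1]$ outside a set of measure
$m\le1$, is bounded by $e^{Ckm}$ on $[-\frac13,\frac13]$, where $C$ is absolute.
Applied to $p/(\lambda^5+1)$ on $3J$, it gives (d).

Finally, suppose that $q_J>r\lambda^{-3}$, and take $\kappa=1/10$. There are $k+1$
points of $J$, at mutual distances of at least $r\lambda^{-4}$, at which
$|\psi|\le\lambda^5$. The Lagrange polynomial through them is bounded on $J$ by
$(k+1)\lambda^{4k+5}\le e^{0.41\lambda}$. By (\ref{rem}),
$u\le(\frac12-\frac\epsilon{20})\lambda+1$. This proves the second claim of (c).
\end{proof}

For an interval $J$ and smooth functions $\vartheta,\phi$, define
\begin{gather*}
\Lambda_J(\vartheta)=\sqrt\lambda\,{\rm Re}\int_Je^{-i\vartheta}\dd Y,\qquad
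\mu_J(\phi)=\lambda\int_J(1-\cos\phi)\dd t,\\
\calH_J(\phi)=\Lambda_J(\theta+\phi)-\Lambda_J(\theta)
=-\mu_J(\phi)+\sqrt\lambda\,{\rm Re}\int_J(e^{-i\phi}-1)\dd B,
\end{gather*}
and $G_J=\calH_J/4+\mu_J/8$. The stochastic integrals are defined pathwise, by
integration by parts.

\begin{lemma}
\label{net}
Let $J$ have length $\ell\in[1,\lambda]$, let $\phi_0$ be non--random, and let
$R\ge\lambda$. Then
\[
\ln\bE\sup_\zeta e^{G_J(\phi_0+\zeta)}\le C(\ell+\ln R)\ln R,
\]
where $\zeta$ ranges over the functions whose derivative is band--limited and bounded
by $R$.
\end{lemma}

\begin{proof}
For fixed $\phi$, $\calH_J(\phi)$ is Gaussian with mean $-\mu_J$ and variance
$2\mu_J$. Hence $\bE e^{2G_J(\phi)}=1$. On $J$, the function $\dot\zeta$ is within
$R^{-6}$ of a Taylor polynomial of degree $C(\ell+\ln R)$. Round its Chebyshev
coefficients, and round the constant of integration modulo $2\pi$. This gives a net
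of radius $CR^{-5}$ in $C^1(J)$, with at most $\exp\{C(\ell+\ln R)\ln R\}$ points. By
integration by parts, moving $\zeta$ to the net changes $G_J$ by at most
$1+R^{-1}\sup_J|B^*|$, where $B^*$ is the Brownian motion $\int e^{-i\phi_0}\dd B$
started at the left end of $J$. This error has bounded exponential moments, and the
Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{lemma}
\label{info}
Let $w(t)=\varphi-\Theta\int_0^tz$, where $\varphi$ is uniform on $[-\pi,\pi]$ and
independent of $z$. Let $I_r$ be the mutual information between $w$ and the output of
(\ref{model}) on $[0,r]$, when the phase is $w$. Then
\[
I_r/r\le\tfrac12\av{\ln(\lambda\Theta^2/\omega^2)}+\lambda^{-0.05}.
\]
\end{lemma}

\begin{proof}
The information does not decrease if $e^{iw}$ is replaced by $w$. This is an instance
of the entropic Kneser--Poulsen inequality \cite{AL24}. To see it directly, observe
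$e^{iw}$ at SNR $s\lambda$ and $w$ at SNR $(1-s)\lambda$. By the I--MMSE formula
\cite{GSV05}, the derivative of the information in $s$ is
$\frac\lambda2[{\rm mmse}(e^{iw})-{\rm mmse}(w)]\le0$.

Let $\kappa$ be a smooth cutoff equal to $1$ on $[0,r]$, with ramps of width
$\sqrt\lambda$. Its support has length $r'=r+2\sqrt\lambda$. Let $v_\xi$, for
$\xi\in(2\pi/r')\mathbb Z$, be the variances of the coefficients of $\kappa w$ in the
orthonormal Fourier basis of this support. The Gaussian bound on mutual information
and Hadamard's inequality give $I_r\le\frac12\sum_\xi\ln(1+\lambda v_\xi)$.

Put $\eta_1=\lambda^{-0.1}$. The function $w$ is a linear function plus a
trigonometric sum, with coefficients bounded by $\Theta\lambda^C$. A term of frequency
$\omega$ with $|\xi-\omega|>\eta_1$ contributes at most
$\Theta\lambda^C\exp(-c\lambda^{1/4}|\xi-\omega|^{1/2})$ to the coefficient at $\xi$,
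and the linear function behaves as a term of frequency $0$. Also,
$N^{-1}\sum_{\omega\in(2\pi/N)\mathbb Z}|\hat\kappa(\xi-\omega)|^2=\int\kappa^2\le r'$.
Therefore
\[
v_\xi\le\Theta^2(|\xi|-\eta_1)^{-2}+1,\qquad2\eta_1<|\xi|\le\pi+2\eta_1 ,
\]
and the higher frequencies contribute $o(1)$ in total. For $|\xi|\le2\eta_1$, use
$v_\xi\le\Theta^3$. Summation gives the claim, with an error of $O(h\eta_1)$ per unit
time.
\end{proof}

For a bounded real function $\Phi$ on a circle, with Fourier coefficients
$\hat\Phi_k$, let $\det_n(e^{-\Phi})$ be the $n\times n$ Toeplitz determinant with
symbol $e^{-\Phi}$. Put
\begin{gather}
\Psi_n(\Phi)=\ln{\det}_n(e^{-\Phi})+n\hat\Phi_0,\nonumber\\
\label{energy}
\calE(\Phi)=\sum_{k\ge1}k|\hat\Phi_k|^2
=\frac1{4\pi^2}\int_0^\infty\|\Phi(\cdot+t)-\Phi\|^2\,\frac{\dd t}{t^2},
\end{gather}
where the norm is that of $L^2$ over one period. The strong Szeg\H{o} theorem
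\cite[Chap.\ 6]{Simon05} states that
\begin{equation}
\label{szego}
0\le\Psi_n(\Phi)\uparrow\calE(\Phi)\qquad\mbox{as }n\to\infty .
\end{equation}
If $e^{\Phi}$ is a trigonometric polynomial of degree less than $n$, the limit is
already attained at $n$. Indeed, for such Bernstein--Szeg\H{o} weights,
$\det_{j+1}/\det_j=e^{-\hat\Phi_0}$ for all $j\ge n$.

\begin{lemma}
\label{wall}
Let $|\Phi|\le\lambda$, and let $\Phi^*$ be its Fej\'er mean of degree
$\lfloor d/(20\lambda)\rfloor$. Then $\Psi_d(\Phi)\ge\calE(\Phi^*)-1$.
\end{lemma}

\begin{proof}
By Heine's formula, $\det_d(e^{-\Phi})$ is the average of $\exp\{-\sum_j\Phi(t_j)\}$
under a rotation--invariant law of $(t_1,\ldots,t_d)$. So $\Psi_d$ is convex and
rotation invariant, and $\Psi_d(\Phi)\ge\Psi_d(\Phi^*)$. The trigonometric polynomial
$p=\sum_{j\le10\lambda}(\Phi^*)^j/j!$ has degree less than $d$, and
$|\ln p-\Phi^*|\le e^{-5\lambda}$. Hence
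$\Psi_d(\Phi^*)+o(1)=\Psi_d(\ln p)=\calE(\ln p)\ge\calE(\Phi^*)-o(1)$.
\end{proof}

\section{A Demodulator That Attains the Curve}
\label{upper}

Fix $\tau_0\in\mathbb R$ and put $\delta=\tau_0/\ln\lambda$. Define $\bar\beta$ by
$\Delta(\bar\beta,\lambda)=\delta$, so that $\bar\beta^2$ is of the order of
$e^\lambda/\lambda$. In this section we assume that $\beta\le\bar\beta$. Negative
values of $\tau_0$ will be needed in Section \ref{lower}.

\subsubsection*{Candidates and Tests}

The demodulator uses $Y$ only on the window $\calW=[-N/4,N/4]$. A \emph{candidate}
for the instantaneous frequency is a function $x\in\calV$ with frequencies in
$[-\pi-\eta,\pi+\eta]$ and $\sup|x|\le\lambda\bar\beta$.

Let $x^\circ$ be the $N$--periodization of $\chi_{[-N/3,N/3]}\dot\theta$. By Gaussian
tail bounds, outside an event of negligible probability, $x^\circ$ is a candidate and
$x^\circ-\dot\theta$ is negligible on $[-0.3N,0.3N]$. Replacing $\theta$ by
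$\theta(0)+\int_0^tx^\circ$ changes the joint law of $(a,\theta(0),Y|_{\calW})$
negligibly in total variation. We make this replacement in the proof of Proposition
\ref{coarse}.

For $x,y\in\calV$ and a block $J\subset\calW$, define
\begin{gather*}
Z_J(y)=\bE_{z,\varphi}\exp\Big\{\Lambda_J\Big(\varphi+\int(y-\Theta z)\Big)
-\frac{\lambda r}2\Big\},\\
\calS_J(x)=\bE_z\ln Z_J(x+\Theta z),\qquad
\calR_J(x)=\max_\varphi\Lambda_J\Big(\varphi+\int x\Big).
\end{gather*}
Primitives start at the left end of $J$, and in the first line $\varphi$ is uniform.
We discard the event $\sup_{\calW}|Y-Y(0)|>e^\lambda$, which has negligible
probability. Integration by parts then shows that a negligible change of a frequency
function bounded by $e^\lambda$ changes all these scores negligibly.

Extend $g^{-1/2}$ to a positive, even, Lipschitz function of period $4\pi$, and let
$b$ be its Fej\'er mean of degree $r$. Then $c\le b\le C$, and
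$b^2g=1+o(\lambda^{-1/2})$ on $[-\pi,\pi]$. Let $\calB$ be the filter with response
$b/\bar\beta$. Its impulse response is supported in $[-r,r]$.

For a union $A$ of blocks with $m(A)$ connected components, put
\[
\sigma_v(A)=\sqrt{2\lambda|A|\,[v+30\,m(A)\ln\lambda]}.
\]
Let $\bar s=\lambda/2-I_r/r$. A candidate $x$ \emph{passes at level $v$} if, for every
such $A\subset\calW$,
\begin{align}
\label{t1}\sum_{J\subset A}\calS_J(x)&\ge\bar s|A|-\sigma_v(A),\\
\label{t2}\sum_{J\subset A}\calR_J(x)&\ge\lambda|A|-\sigma_v(A),\\
\label{t3}\int_A(\calB x)^2&\le(1+\lambda^{-1/2})|A|+\lambda^{-1/4}\sigma_v(A).
\end{align}

Given a candidate $x$, let $u_J=\lceil\ln\sup_J|x-x^\circ|\rceil$. Fix
$\gamma\in(0,\epsilon/50]$. We call $J$ \emph{quiet} if $u_J\le h$, and \emph{active}
otherwise. An active block is \emph{low} if $u_J\le\gamma\lambda$, \emph{full} if
$u_J>(\frac12-\gamma)\lambda$, and \emph{middle} in the remaining case. By Lemma
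\ref{geom}(a), the neighbors of a full block are full or middle.

\begin{proposition}
\label{coarse}
Let $\gamma$ be sufficiently small, depending only on $\epsilon$, and let
$20h\le v\le(1+|\tau_0|)\lambda$. Call a candidate $x$ false if it passes at level $v$
and $\sup_{|t|\le T}|x-x^\circ|>e^{v/10}$. With probability at least $1-Ce^{-v}$, the
following hold.
\begin{enumerate}
\item[(i)] $x^\circ$ is a candidate and passes at level $v$.
\item[(ii)] Every false candidate has a full block in $\calW$.
\item[(iii)] If $\tau_0>0$ and $v\le v_*\dfn(1-8\epsilon)\tau_0\lambda/(4\pi^2)$,
there is no false candidate.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: the true frequency passes.}
After demodulation by $\int(x^\circ+\Theta z)$, the variable $Z_J(x^\circ+\Theta z)$ is
the likelihood ratio between the output in Lemma \ref{info} and pure noise. This ratio
is invariant under constant phase shifts. Hence
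$\bE[\calS_J(x^\circ)|\theta]=\lambda r/2-I_r=\bar sr$. The left side of (\ref{t1}) is a
$\sqrt{\lambda|A|}$--Lipschitz function of the white noise. Also,
$\calR_J(x^\circ)\ge\lambda r+\sqrt\lambda\int_J\dd B_1$. Finally, $\calB\dot\theta$ has
spectral density at most $1+o(\lambda^{-1/2})$, so its norm in $L^2(A)$ exceeds
$(1+o(\lambda^{-1/2}))(\sqrt{|A|}+\sqrt{2y})$ with probability at most $e^{-y}$, for
any $y>0$.

There are at most $\lambda^{20m}$ sets $A$ with $m$ components. Gaussian concentration
and the union bound give (i), together with
\begin{equation}
\label{noise}
\Big|\sqrt\lambda\int_A\dd B_1\Big|\le\sigma_v(A)\quad\mbox{for all }A,
\end{equation}
outside an event of probability $Ce^{-v}$. From here on, we condition on $\theta(0)$ and
on $x^\circ$, assumed to be a candidate.

\medskip\noindent\emph{Step 2: localization.}
Let $x$ be false, and let $n_i$ be the number of active blocks in $[-iT,iT]$. Since
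$n_1\ge1$ and $n_i\le N$, there is $i\le\lambda^4$ with
$n_{i+1}\le(1+\lambda^{-3})n_i$. Put
\[
V=[-iT,iT],\qquad V'=[-(i+1)T,(i+1)T],\qquad n=n_{i+1}.
\]
Let $\psi=\chi\cdot(x-x^\circ)\in\calV$, where $\chi$ is the periodic cutoff of
$[-(i+\frac12)T,(i+\frac12)T]$. Then $|\psi|\le|x-x^\circ|$, the difference
$\psi-(x-x^\circ)$ is negligible within distance $T/4$ of $V$, and $\psi$ is negligible
outside $V'$. We henceforth regard all blocks outside $V'$ as quiet.

The \emph{pattern} of $x$ consists of $i$, the active blocks in $V'$, and their values
$u_J$. For each $n$ there are at most $\lambda^{20n}$ patterns. A pattern determines
the following objects:
\begin{itemize}
\item $F$, the union of the full blocks; $F^+$, its union with their neighbors; and
$F_0=F\cap V$.
\item $M$, the union of the middle blocks in $V$.
\item $L$, the union of the low blocks in $V$ and of their low or quiet neighbors.
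\item $U=r\sum u_J$, summed over the low and middle blocks in $V$, and $U_{\rm low}$,
the part of this sum due to the low blocks. Note that $h|L|\le3U_{\rm low}$.
\item The weight $w$, equal to $0$ on $F$, to $\Theta^{-2}$ on quiet blocks, and to
$e^{-2u_J-2h}$ on low and middle blocks, and the function
\[
\calQ(y)=\int_0^Nwy^2+\int_{F^+}[\calB(x^\circ+y)]^2,\qquad y\in\calV .
\]
\end{itemize}

\medskip\noindent\emph{Step 3: a first moment bound.}
For $J\subset L$, let $X_J(y)$ be the supremum of $G_J(\phi)$ over all $\phi$ with
$\dot\phi\in\calV$ and $\sup|\dot\phi-y|\le\Theta^2$. Put
\[
X(y)=\sum_{J\subset F_0\cup M}\ln Z_J(x^\circ+y)+\sum_{J\subset L}X_J(y).
\]
Let $\Omega$ be the set of $y\in\calV$ with $\sup|y|\le3\lambda\bar\beta$ and
$\sup_J|y|\ge e^{u_J-2}$ for all $J\subset F_0\cup M$. It contains the ball on which
$\psi+\Theta z$ is distributed.

Fix $y\in\Omega$. The terms of $X(y)$ are independent. The mean of $Z_J(x^\circ+y)$ is
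an average of $\exp\{\lambda\int_J\cos\phi\}$ over functions with
$\dot\phi=y-\Theta z$. Lemma \ref{geom}(b,c) and Lemma \ref{net} therefore give
\[
\ln\bE e^{X(y)}\le\Pi\dfn\lambda^{-1}|F_0|+o(\lambda)|M|+C_1U_{\rm low},
\]
where $C_1$ does not depend on $\gamma$. By Markov's inequality, outside an event of
probability $e^{-v}$, every pattern satisfies
\[
\int_\Omega e^{X-\calQ/2}\dd y\le e^{\Pi+v}\lambda^{21n}\int_{\calV}e^{-\calQ/2}\dd y .
\]
Restrict the left integral to the ball, whose volume we denote by ${\rm vol}$, and apply
Jensen's inequality. We obtain, for every false candidate,
\begin{equation}
\label{up}
\bE_zX(\psi+\Theta z)\le\calK+\Pi+v+21n\ln\lambda,
\end{equation}
where
$\calK\dfn\frac12\bE_z\calQ(\psi+\Theta z)+\ln\int_{\calV}e^{-\calQ/2}\dd y-\ln{\rm vol}$.

\medskip\noindent\emph{Step 4: what the tests imply.}
For $J\subset L$, take $\dot\phi=\psi$ in the definition of $X_J$, with the best
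constant phase. By Lemma \ref{geom}(b),
\[
X_J(\psi+\Theta z)\ge\frac14\Big[\calR_J(x)-\lambda r-\sqrt\lambda\int_J\dd B_1\Big]
+\frac\lambda8[r-q_J(\psi)]-o(1).
\]
Consider a low block $J\subset V$. If $3J\subset L$, Lemma \ref{geom}(d) gives
$\sum_{J'\subset3J}(r-q_{J'})\ge cru_J/(\gamma\lambda)$. Otherwise $J$ has a middle
neighbor, so $u_J\ge\gamma\lambda/2$ and $r-q_J\ge r/2$, by Lemma \ref{geom}(a,c). Each
block of $L$ is counted at most three times. Using (\ref{t1}), (\ref{t2}) and
(\ref{noise}), we get
\begin{equation}
\label{down}
\bE_zX(\psi+\Theta z)\ge\bar s(|F_0|+|M|)+\frac{c_1}\gamma U_{\rm low}
-\sigma_v(F_0)-\sigma_v(M)-\sigma_v(L)-n,
\end{equation}
where $c_1$ depends only on $\epsilon$. We require that $c_1/\gamma\ge C_1+3$.

\medskip\noindent\emph{Step 5: the entropy term.}
Let $\sT[f]$ be the compression to $\calV$ of multiplication by $f$. It is a Toeplitz
matrix in the Fourier basis. The function $\calQ$ is non--negative, with quadratic part
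$\mathsf Q=\sT[w]+\calB\sT[1_{F^+}]\calB$. Hence
$\int e^{-\calQ/2}\le(2\pi)^{d/2}(\det\mathsf Q)^{-1/2}$. Moreover,
$\Theta^2{\rm tr}\,\mathsf Q\le d-|F|+o(1)$ and
$\ln{\rm vol}=\frac d2\ln(2\pi e\Theta^2)-O(\ln\lambda)$. Thus
\begin{equation}
\label{k1}
\calK\le\tfrac12[\calQ(\psi)-|F|]-\tfrac12\ln\det(\Theta^2\mathsf Q)+O(\ln\lambda).
\end{equation}

Off $F$ we have $w\bar\beta^2\ge e^{3\gamma\lambda/2}$. Off $F^+$, the function $\calB y$
depends only on the values of $y$ off $F$. Therefore
$\sT[w]+\calB^2\le(1+e^{-\gamma\lambda})\mathsf Q$, and we may replace $\mathsf Q$ by
$\sT[w]+\calB^2$ in (\ref{k1}).

Write $\calB^2=\alpha e^{-\mathsf X}$, where $\alpha=\max b^2/\bar\beta^2$ and
$\mathsf X\ge0$ is diagonal in the Fourier basis. The function
$s\mapsto\det(\sT[w]+\alpha e^{-s\mathsf X})$ is a sum of exponentials with
non--negative coefficients, and so it is log--convex. The tangent at $s=0$ gives
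\[
\ln\det(\sT[w]+\calB^2)\ge\ln\det\sT[w+\alpha]
-{\rm tr}\big\{\mathsf X\,\alpha(\sT[w]+\alpha)^{-1}\big\}.
\]
Since $\sT[w]\ge\alpha e^{\gamma\lambda}(1-\sT[1_F])$, we have
\[
\alpha(\sT[w]+\alpha)^{-1}\le\{1+e^{\gamma\lambda}(1-\sT[1_F])\}^{-1}
\le\sT[1_F]+e^{-\gamma\lambda}.
\]
So the trace is at most $(|F|/N)\,{\rm tr}\,\mathsf X+o(1)$.

Put $\Phi=-\ln[\Theta^2(w+\alpha)]$ and $\Psi=\Psi_d(\Phi)\ge0$. Then
$\ln\det(\Theta^2\sT[w+\alpha])=\Psi-\varrho\int_0^N\Phi$. On quiet blocks,
$-e^{-\lambda/2}\le\Phi\le0$. On low and middle blocks, $|\Phi|\le2u_J$. On $F$, $\Phi$
is a constant $\lambda_1=\lambda-4h+O(\ln\lambda)$, and
\[
\varrho\lambda_1+N^{-1}{\rm tr}\,\mathsf X
=\ln(\bar\beta^2/\Theta^2)+\av{\ln g}+O(\lambda^{-1/2}).
\]

It remains to bound $\calQ(\psi)$. First, $\int w\psi^2\le Ne^{-2h}$. Next,
$F^+\cap V\subset F_0\cup M$, and (\ref{t3}) applies to $F_0$ and to $M$. Outside $V$,
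at most $3\lambda^{-3}n$ blocks are active or lie in $F^+$. Each contributes at most
$C\lambda^2r$ to $\calQ(\psi)$ and to $\int\Phi$, for a total of $O(n)$. Altogether,
\begin{multline}
\label{k2}
\calK\le\frac{|F_0|}2\Big[\ln\frac{\bar\beta^2}{\Theta^2}+\av{\ln g}
+O(\lambda^{-1/2})\Big]+\varrho U+|M|-\frac\Psi2\\
+\lambda^{-1/4}[\sigma_v(F_0)+\sigma_v(M)]+O(n\ln\lambda).
\end{multline}

We now combine (\ref{up}), (\ref{down}) and (\ref{k2}). By Lemma \ref{info}, the net
coefficient of $|F_0|$ is at least $\delta/2-O(\lambda^{-0.05})$. On a middle block,
$\bar s-\varrho u_J\ge\gamma\lambda-o(\lambda)$. The net coefficient of $U_{\rm low}$ is
at least $1$. Finally, $n\le2|F_0|/r+2U/(rh)$. It follows that
\begin{equation}
\label{master}
\Big(\frac\delta2-\lambda^{-0.04}\Big)|F_0|+cU+\frac\Psi2
\le(1+o(1))\sigma_v(F_0)+2\sigma_v(M)+\sigma_v(L)+v .
\end{equation}

\medskip\noindent\emph{Step 6: proof of (ii).}
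Some block of $[-T,T]$ has $u_J>v/10$. If $U=0$, this block is full, and so are all
the blocks of $V$, since a full block has only full or middle neighbors.

Suppose that $U>0$. Either the block just mentioned is low or middle, or $V$ contains a
middle block. In both cases $U\ge crv$. The sets $M$ and $L$ have at most $3U/(rh)$
blocks each. Hence
\begin{equation}
\label{small}
2\sigma_v(M)+\sigma_v(L)+v
\le CU\Big[\sqrt{\frac\lambda{rh}}+\sqrt{\frac{\lambda\ln\lambda}{rh^2}}+\frac1r\Big]
=o(U).
\end{equation}
If $F_0$ were empty, (\ref{master}) would read $cU\le o(U)$. This proves (ii).

\medskip\noindent\emph{Step 7: proof of (iii).}
Now $\delta>0$. If $U=0$, then $F_0=V$, and (\ref{master}) gives
$\delta|V|\le C\lambda\sqrt{|V|}$. This is impossible, as $|V|\ge\lambda^5$. So both
$F_0$ and $M$ are non--empty, and $U\ge\gamma\lambda r$. The components of $F_0$ are
separated by middle blocks, so $m(F_0)\le CU/(\lambda r)$. Therefore
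\[
\sigma_v(F_0)\le\sqrt{2\lambda v|F_0|}+C\sqrt{|F_0|U\ln\lambda/r}
=\sqrt{2\lambda v|F_0|}+o(\delta|F_0|+U).
\]
With (\ref{master}) and (\ref{small}), this gives
\begin{equation}
\label{star}
(1-o(1))\,\delta|F_0|+cU+\Psi\le(2+o(1))\sqrt{2\lambda v|F_0|}.
\end{equation}
Since $v\le C\lambda$, we deduce in turn that
\[
|F_0|\le C\lambda^2\ln^2\lambda,\qquad U\le C\lambda^2\ln\lambda,\qquad
|F_0|\ge cr^2,\qquad m(F_0)\le C\lambda^\epsilon\ln\lambda .
\]
In particular $n_i<\lambda^3$, so $V'\setminus V$ has no active block and $F=F_0$.
Moreover, $F$ contains an interval of length $\lambda^{2-4\epsilon}$.

These bounds force $\Phi$ to have two steep walls. Indeed,
$\|\Phi-\lambda_11_F\|^2\le C\lambda U$. The Fej\'er kernel of Lemma \ref{wall} is at
most $C\lambda/(\lambda^2+t^2)$, so $\|1_F^*-1_F\|^2\le Cm(F)\lambda\ln\lambda$. Hence
\[
\|\Phi^*-\lambda_11_F\|^2\le\lambda^{3+2\epsilon}.
\]
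Let $\lambda^{1+3\epsilon}\le t\le\lambda^{2-4\epsilon}$. Every arithmetic progression of
step $t$ enters $F$ and leaves it, and $F$ lies in a half of the circle. Thus
$\|1_F(\cdot+t)-1_F\|^2\ge2t$, and so
$\|\Phi^*(\cdot+t)-\Phi^*\|^2\ge(2-o(1))\lambda^2t$. By (\ref{energy}) and Lemma
\ref{wall},
\[
\Psi\ge(1-7\epsilon-o(1))\frac{\lambda^2\ln\lambda}{2\pi^2}.
\]
The left side of (\ref{star}) is at least $(2-o(1))\sqrt{\delta\Psi|F_0|}$. Therefore
\[
v\ge(1-o(1))\frac{\delta\Psi}{2\lambda}\ge(1-7\epsilon-o(1))\frac{\tau_0\lambda}{4\pi^2},
\]
which contradicts $v\le v_*$.
\end{proof}

\subsubsection*{From a Coarse Estimate to Phase Lock}

Let $\hat x$ be a candidate chosen by the receiver. It may depend on the noise in any
way. Put
\[
R_*=\sup_{|t|\le T}|\hat x-x^\circ|,\qquad\calC=[-T/4,T/4].
\]
Consider the phase functions $\varphi+\int_0^tx$, where $|\varphi|\le\pi$ and $x$ is a
candidate within $e^{2h}$ of $\hat x$ on $[-T,T]$. Among them, let $\vartheta$ minimize
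\[
\max_J\Big[\sup_{\vartheta'}\Lambda_J(\vartheta')-\Lambda_J(\vartheta)\Big],
\]
where $\vartheta'$ ranges over the same family and $J$ over the intervals
$[j,j+1]\subset\calC$. The receiver then forms
\[
\dd O=\vartheta\,\dd t+\lambda^{-1/2}\,{\rm Im}(e^{-i\vartheta}\dd Y).
\]

\begin{proposition}
\label{lock}
Outside an event of probability $e^{-20h}$, if $R_*\le e^{2h}$, then there is an integer
$j$ such that $|\vartheta-\theta-2\pi j|\le1$ on $\calC$ and, for all
$k\in C^1(\calC)$,
\begin{equation}
\label{lin}
\Big|\int_{\calC}k\,\big[\dd O-(\theta+2\pi j)\dd t-\lambda^{-1/2}\dd B_2\big]\Big|
\le\lambda^{-0.9}\int_{\calC}(|k|+|\dot k|)\dd t .
\end{equation}
\end{proposition}

\begin{proof}
Suppose that $R_*\le e^{2h}$. Up to a negligible error and a multiple of $2\pi$, the true
phase belongs to the family. For every $x$ in the family,
$\chi_{[-T/2,T/2]}\cdot(x-x^\circ)$ is band--limited, is bounded by $2e^{2h}$, and
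differs negligibly from $x-\dot\theta$ on $\calC$. By Lemma \ref{net} with $\ell=1$,
outside an event of probability $e^{-h^2}$, we have $G_J(\vartheta'-\theta)\le Ch^2$ for
all $J$ and $\vartheta'$. Hence the minimized quantity is at most $Ch^2$. So
$\phi=\vartheta-\theta$ satisfies $\calH_J(\phi)\ge-Ch^2$, and therefore
$\mu_J(\phi)\le Ch^2$, for every $J$.

On $J$, $\phi$ is within $e^{-h}$, in $C^1$, of a polynomial $p$ of degree at most $Ch$.
Let $y=\sup_J|\dot p|$. By Markov's polynomial inequality, $|\dot p|\ge y/2$ on a
subinterval of length $s=c/h^2$. Thus
\[
Ch^2/\lambda\ge\int_J(1-\cos p)\ge cs\min\{1,y^2s^2\},
\]
which gives $y\le Ch^4\lambda^{-1/2}$. It follows that $|\dot\phi|$ and the distance from
$\phi$ to $2\pi\mathbb Z$ are at most $\lambda^{-0.45}$ on $\calC$. By continuity, the
nearest multiple $2\pi j$ is constant. Subtract it from $\phi$. The bracket in
(\ref{lin}) then equals
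\[
(\phi-\sin\phi)\dd t+\lambda^{-1/2}\,{\rm Im}[(e^{-i\phi}-1)\dd B].
\]
Outside an event of probability $e^{-c\lambda^{0.02}}$, the oscillation of $B$ on each
$J$ is at most $\lambda^{0.01}$. Integration by parts on each $J$ gives (\ref{lin}).
\end{proof}

Let $\kappa$ be the kernel whose Fourier transform is a smooth cutoff, equal to $1$ on
$[-\pi,\pi]$, with ramps of width $1/h$. Let $k(-t)$ be the kernel with transform
$\hat\kappa/H$. Since $1/H$ is analytic, both kernels and their first two derivatives are
bounded by $Ce^{-c\sqrt{|t|/h}}$. We have $\kappa*\theta=\theta$ and
$\beta a(0)=\int k\dot\theta$.

\begin{proof}[Proof of part (c) and of the upper bound on $D$ in part (b)]
Let $0<\tau_0<\tau$, so that eventually $\beta\le\bar\beta$. Find the smallest integer
$v\ge20h$ at which some candidate passes, and let $\hat x$ be such a candidate. If
$x^\circ$ passes at an integer level $v\ge20h$, then so does $\hat x$. By Proposition
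\ref{coarse},
\begin{equation}
\label{tail}
\Pr\{R_*>e^{v/10}\}\le Ce^{-v},\qquad v=20h,\ldots,\lfloor v_*\rfloor .
\end{equation}
Estimate $\beta a(0)$ by $-\int_{\calC}\dot k\,\dd O$, clipped to within $e^{3h}$ of
$\int_{\calC}k\hat x$. Tails outside $\calC$ and events of negligible probability
contribute negligibly to the MSE.

When $R_*\le e^{2h}$ and the good event of Proposition \ref{lock} occurs, there is no
clipping. The error is then $-\lambda^{-1/2}\int\dot k\,\dd B_2+O(\lambda^{-0.88})$, and
$\int\dot k^2\to\av{\omega^2/|H|^2}$. The complementary event has probability at most
$Ce^{-20h}$, and on it the error is at most $ChR_*+e^{3h}$. Since
$R_*\le2\lambda\bar\beta$ when $x^\circ$ is a candidate, (\ref{tail}) gives
$\bE[R_*^2;R_*>e^{2h}]\le Ce^{-16h}+C\lambda e^{\lambda-v_*}$. Hence
\[
D\le(1+o(1))D_{\rm w}+\beta^{-2}\lambda^2e^{\lambda-v_*}.
\]
If $\tau>4\pi^2$, choose $\tau_0$ and $\epsilon$ with $v_*/\lambda>1$. Then the last term
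is $o(D_{\rm w})$, and (\ref{vt}) completes part (c). If $0<\tau\le4\pi^2$, then
$\beta^2\ge ce^\lambda/\lambda$. Letting $\tau_0\uparrow\tau$ and $\epsilon\downarrow0$
gives $\liminf\lambda^{-1}\ln(1/D)\ge\tau/(4\pi^2)$. For $\tau=0$ this bound is trivial.
\end{proof}

\section{No Demodulator Does Better}
\label{lower}

Both remaining bounds rest on one observation: a receiver that is locked to the phase has
acquired almost $I$ nats per unit time.

Let $\omega_1=\ln^{-2}\lambda$. We may write $\theta=\theta_s+\theta_r$, with independent
terms, where $\theta_s$ is a stationary Gaussian process with spectral density
$S_s=\beta^2g/(\omega^2+\omega_1^2)$. The process $\dot\theta_r$ carries the rest of the
spectrum of $\dot\theta$, and $\theta_r(0)$ is uniform. Put
\[
\xi_k=\theta_s(k/2)+\sigma_0\nu_k,\qquad\sigma_0=\lambda^{-0.7},
\]
where the $\nu_k$ are standard Gaussian and independent of everything else. The spectral
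density of this sequence is $f(y)=\sigma_0^2+2S_s(2y)$, for $|y|\le\pi$.

For an interval $J=[j,j+\ell)$ with integer ends, let $\xi_J$ be the $2\ell$ samples with
$k/2\in J$. Let $\Ent(\xi_J|\cdot)$ be their conditional differential entropy minus
$\ell\ln(2\pi e\sigma_0^2)$. Put $E_0=\frac12\ln[2/(\lambda\sigma_0^2)]$. Since
$\av{\ln(1+\omega_1^2/\omega^2)}\le\omega_1$, the left inequality in (\ref{szego}) gives
\begin{equation}
\label{prior}
\Ent(\xi_J)\ge\frac\ell2\av{\ln\frac{2S_s}{\sigma_0^2}}\ge\ell(I+E_0-\omega_1).
\end{equation}

Let $\phi_w$ be an even trapezoid on $[-\pi,\pi]$, of height one, whose ramps have width
$w\to0$ and lie at $\pm\pi/2+o(1)$. Its Fourier coefficients are
$\frac{\sin k\alpha}{\pi k}\cdot\frac{\sin(kw/2)}{kw/2}$, with $\alpha\to\pi/2$. Hence
\begin{equation}
\label{trap}
\calE(\phi_w)\le\frac1{2\pi^2}\ln\frac1w+C .
\end{equation}

\begin{lemma}
\label{post}
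Let $\beta\le\bar\beta$. Let $\calY$ be data that include $Y|_{\calW}$ and determine a
candidate $\hat x$ with $\Pr\{R_*>e^{2h}\}\le e^{-h}$. If $J=[0,\ell)$ and
$\lambda^2\le\ell\le\lambda^3$, then
\[
\Ent(\xi_J|\calY,\theta_r)\le\ell\,[E_0+o(1/\ln\lambda)].
\]
\end{lemma}

\begin{proof}
By Proposition \ref{lock}, outside an event of probability $2e^{-h}$, we have for
$k/2\in J$
\[
\xi_k-\int_{\calC}\kappa(k/2-t)\dd O(t)+\theta_r(k/2)+2\pi j
=\sigma_0\nu_k-\lambda^{-1/2}(\kappa*\dd B_2)(k/2)+O(\lambda^{-0.88}).
\]
Condition further on the indicator of this event and, off the event, on $j$. This costs
$O(\lambda)$ nats, because $2\pi j$ is within $|\theta_s(0)|+1$ of
$\vartheta(0)-\theta_r(0)$. By the Gaussian maximum entropy bound, the exceptional event
contributes $o(1)$.

The Gaussian vector on the right has a Toeplitz covariance $\mathsf G\ge\sigma_0^2$, with
symbol $\sigma_0^2+2\lambda^{-1}\hat\kappa(2y)^2$. Any random vector $\zeta$ has entropy
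at most $\frac12\ln\det(2\pi\mathsf G)+\frac12\bE\zeta^\top\mathsf G^{-1}\zeta$. Thus
\[
\Ent(\xi_J|\calY,\theta_r)\le\tfrac12\ln\det(\mathsf G/\sigma_0^2)
+O(\ell\lambda^{-0.18}+\lambda).
\]
The logarithm of the symbol of $\mathsf G/\sigma_0^2$ is at most
$\ln(1+e^{2E_0})\,\phi_{1/h}$, for a trapezoid supported in $|y|\le\pi/2+2/h$. By
(\ref{szego}) and (\ref{trap}), the first term is at most
$\ell[E_0+O(h^{-1}\ln\lambda)]+O(\ln^3\lambda)$.
\end{proof}

\begin{proof}[Proof of part (a)]
Define
\[
\calD(\beta,\lambda)=\frac\lambda2-\liminf_{n\to\infty}\frac1nI(\theta;Y|_{[0,n]}).
\]
This is the divergence rate of the output from pure noise. By data processing, it is
non--decreasing in $\lambda$.

First let $\Delta=\tau_0/\ln\lambda$ with $\tau_0>0$. By (\ref{tail}), Lemma \ref{post}
applies with $\calY=Y|_{\calW}$, and so do its translates. Tile $[0,n)$ by intervals of
length $\lceil\lambda^2\rceil$, and use (\ref{prior}) and the subadditivity of entropy:
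\[
I(\theta;Y|_{[-N,n+N]})\ge I(\xi_{[0,n)};Y|_{[-N,n+N]}\,|\,\theta_r)
\ge n[I-o(1/\ln\lambda)].
\]
So $\calD\le(\tau_0/2+o(1))/\ln\lambda$. As $\tau_0>0$ is arbitrary, monotonicity gives
\begin{equation}
\label{noiselike}
\calD(\beta,\lambda_c)=o(1/\ln\lambda_c).
\end{equation}

Now let $\tau<0$. By the monotonicity of $D$, we may take $\tau$ finite. Put
$\mu=1-e^\Delta$, so that $\mu\ln\lambda\to|\tau|$. Write
$a=\sqrt{1-\mu}\,a_1+\sqrt\mu\,a_2$, where $a_1,a_2$ are independent copies of $a$. Given
$a_2$, the system is FM with deviation $\beta_1=\beta\sqrt{1-\mu}$, and
$\lambda=\lambda_c(\beta_1)$. Hence
\[
\limsup_{n\to\infty}\frac1nI(a_2;Y|_{[0,n]})\le\calD(\beta_1,\lambda)=o(\mu),
\]
by the chain rule and (\ref{noiselike}).

On the other hand, $\bE[a_2(0)|Y]=\sqrt\mu\,\bE[a(0)|Y]$ has variance
$y=\mu(\av S-D)$, and it is an $L^2$ limit of estimators with finite windows. By reverse
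water--filling, lowering the MSE of the samples $a_2(k)$ by $y$ requires a rate of at
least $y/(2\max S)$. Therefore $\av S-D\to0$.
\end{proof}

\begin{proof}[Proof of the lower bound on $D$ in part (b)]
By monotonicity, it suffices to treat $\tau>0$. Then $\Delta\ln\lambda\to\tau$. Put
\[
\Sigma=\frac{\lambda^2\ln\lambda}{4\pi^2},\qquad
\ell=\Big\lceil\frac{2\Sigma}\Delta\Big\rceil,\qquad J=[0,\ell),\qquad
\lambda'=\lambda-2(1+\epsilon)\Delta .
\]
Let $Q$ be the law of the system in which the CNR is $\lambda'$ on $J$ and $\lambda$
elsewhere. Under $Q$, the logarithm of its density with respect to the true law is
Gaussian, with mean $K$ and variance $2K$, where
\[
K=\frac\ell2(\sqrt\lambda-\sqrt{\lambda'})^2
=[(1+\epsilon)^2+o(1)]\frac{\tau\lambda}{4\pi^2}.
\]
We show that $D\le e^{-K-4\gamma\lambda}$ is impossible for large $\lambda$. Since
$\gamma$ and $\epsilon$ are arbitrarily small, this will complete the proof. All entropies
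below are computed under $Q$.

\medskip\noindent\emph{Step 1: a small MSE implies lock under $Q$.}
Suppose that $D\le e^{-K-4\gamma\lambda}$. Let $\tilde x(t)=\bE[\dot\theta(t)|Y]$, computed
under the true law. Its error is stationary and band--limited, with variance at most
$C\beta^2D$. Hence $\bE\sup_{|t|\le N}|\tilde x-\dot\theta|^2\le CN\beta^2D$. So the event
\[
\sup_{|t|\le N}|\tilde x-\dot\theta|>\tfrac1{100}e^{(1/2-\gamma)\lambda}
\]
has probability at most $e^{-K-\gamma\lambda}$. Its $Q$--probability is therefore at most
$e^{-c\lambda}$.

Under $Q$, let the receiver add independent noise outside $J$, so as to obtain the output
of (\ref{model}) at the constant CNR $\lambda'$. Section \ref{upper} applies to this
output, with $\lambda'$ in place of $\lambda$ and $\tau_0=-2\tau$. Let $\hat x$ be a
candidate that passes at level $20h$ and is within $\frac1{50}e^{(1/2-\gamma)\lambda}$ of
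$\tilde x$ on $\calW$, if one exists. With $Q$--probability at least $1-Ce^{-20h}$, the
function $x^\circ$ qualifies, $\hat x$ has no full block in $\calW$, and Proposition
\ref{coarse}(ii) gives $R_*\le e^{2h}$. We apply Lemma \ref{post}, whose proof is
unaffected by keeping $\sigma_0$ and $\omega_1$ at their values for $\lambda$. The passage
to $\lambda'$ changes $E_0$ by $O(1/\lambda)$, and so
\begin{equation}
\label{e1}
\Ent(\xi_J|Y,\theta_r)\le\ell E_0+o(\Sigma).
\end{equation}

\medskip\noindent\emph{Step 2: the uncertainty inside $J$.}
Let $\xi_{\rm out}$ denote all the samples outside $J$. The conditional covariance of
$\xi_J$ given $\xi_{\rm out}$ is the inverse of the Toeplitz matrix with symbol $1/f$. Thus
\[
\Ent(\xi_J|\xi_{\rm out})=-\tfrac12\ln{\det}_{2\ell}(\sigma_0^2/f).
\]
Take the trapezoid $\phi_w$ with support $[-\pi/2,\pi/2]$ and
$w=1/(\lambda\ln^2\lambda)$. Put $\Phi(y)=\phi_w(y)\ln[2S_s(2y)/\sigma_0^2]$ on this
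support, and $\Phi=0$ elsewhere. Then $\sigma_0^2/f\le e^{-\Phi}$. On the support, the
logarithm equals $\lambda+O(\ln\lambda)$ and has Lipschitz constant $O(\ln^2\lambda)$. So
$\calE(\Phi-\lambda\phi_w)\le\ln^C\lambda$, by (\ref{energy}). Hence
$\calE(\Phi)\le(2+o(1))\Sigma$, by (\ref{trap}). The ramps lower $\ell\hat\Phi_0$ by only
$O(\ell\lambda w)=O(\lambda^2)$. The upper bound in (\ref{szego}) now gives
\begin{equation}
\label{e2}
\Ent(\xi_J|\xi_{\rm out})\ge\ell(I+E_0)-(1+o(1))\Sigma .
\end{equation}

\medskip\noindent\emph{Step 3: what the channel can deliver.}
Put $\zeta=\xi_J-\bE[\xi_J|\xi_{\rm out}]$, $\theta_1=\bE[\theta_s|\zeta]$ and
$\theta_2=\theta_s-\theta_1$. The vector $\zeta$ is independent of
$(\xi_{\rm out},\theta_2,\theta_r)$. For $k/2\notin J$ we have $\bE[\xi_k|\zeta]=0$, so
$\theta_1(k/2)=-\sigma_0\bE[\nu_k|\zeta]$. Bessel's inequality gives
\[
\sum_{k/2\notin J}\bE\,\theta_1(k/2)^2\le2\ell\sigma_0^2 .
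\]
Reconstruct $\theta_1$ from its samples with the kernel
$\frac{\sin2\pi t}{2\pi t}\big(\frac{\sin(t/m)}{t/m}\big)^m$, where
$m=\lceil\lambda\rceil$. Let $J^+$ be the $10\lambda$--neighborhood of $J$. The kernel is
bounded by $(m/|t|)^m$, so the samples in $J$ contribute $o(1)$ to the mean energy of
$\theta_1$ outside $J^+$. That energy is therefore at most $C\ell\sigma_0^2$.

Given $\theta_2$ and $\theta_r$, compare the output with that of the reference signal which
vanishes on $J^+$ and equals $\sqrt\lambda\,e^{i(\theta_2+\theta_r)}$ elsewhere. The mutual
information is at most half the mean energy of the difference of the two signals. Hence
\begin{align}
I(\xi_J;Y|\xi_{\rm out},\theta_r)&\le I(\zeta;Y|\xi_{\rm out},\theta_2,\theta_r)\nonumber\\
\label{e3}
&\le\frac{\lambda'\ell}2+10\lambda^2+C\lambda\ell\sigma_0^2
=\frac{\lambda'\ell}2+o(\Sigma).
\end{align}

Finally, $\ell(I-\lambda'/2)=(1+2\epsilon)\Delta\ell/2\ge(1+2\epsilon)\Sigma$. By
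(\ref{e2}) and (\ref{e3}),
\[
\Ent(\xi_J|Y,\theta_r)\ge\Ent(\xi_J|Y,\theta_r,\xi_{\rm out})
\ge\ell E_0+(2\epsilon-o(1))\Sigma .
\]
This contradicts (\ref{e1}), and Theorem \ref{thm} is proved.
\end{proof}

\section{Summary and Conclusion}
\label{conc}

For a Gaussian message with a positive Lipschitz spectrum on a finite band, we found the
wide--band limit of the threshold curve of optimally demodulated FM. The curve starts where
the information rate of the linearized channel equals the capacity. It is linear in decibels,
and its width is $(4\pi^2+o(1))/\ln\lambda_c$. Because this width tends to zero, the threshold
costs nothing asymptotically. The remaining loss with respect to Shannon's bound is the
spectral factor $\Gamma$, which pre--emphasis makes arbitrarily close to one.

The results are asymptotic, and $4\pi^2/\ln\lambda_c$ is not small at practical deviations.
Our demodulator searches exhaustively over a window of $O(\lambda^{10})$ Nyquist intervals, and
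we make no claim about efficient or causal receivers. We have also not resolved the finer
scale around $\tau=0$, where $D$ is a non--trivial fraction of the message variance. The
picture of Section \ref{main} suggests that the system behaves there like an Ising chain in a
random field.

\end{document}
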